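# A Lower Bound on the Rounds of Small-Memory Algorithms for Market Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the number of rounds needed to find approximate equilibrium prices in exchange markets with linear utilities. The auction of Garg and Kapoor approximately balances every good and every budget. Its round bound carries a factor $\log p_{max}$, where $p_{max}$ is the ratio of the largest price to the smallest. We show that this factor is necessary, up to a factor $\log N$, in markets with $N$ traders and goods. The bound is unconditional. It applies to every randomized algorithm that visits the traders in a given order and keeps $N^{2-c}$ bits of memory, for every fixed tolerance $\epsilon<1$, when $\log p_{max}$ lies between $\log^2N$ and $N^{c/6}$. A price adjustment process matches it up to polylogarithmic factors on strongly connected markets. With nearly linear memory, $\tilde\Omega(N^{1/5})$ rounds are needed even when the data are polynomially bounded integers. Fisher markets are provably easier, since $\tilde O(\sqrt{\log p_{max}})$ rounds suffice for them. The construction also shows that the exchange problem is P-hard for every fixed $\epsilon<1$, with data bounded by a constant depending on $\epsilon$.

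*Key words:* market equilibrium; auction algorithms; rounds of interaction; lower bounds

*MSC subject classification:* Primary: 91B50, 68Q17; Secondary: 91B26, 68W27

## 1. Introduction

We ask how often an auctioneer must consult the traders of a linear exchange market before it can announce approximate equilibrium prices. There are $n$ traders and $m$ divisible goods, and we write $N=n+m$. Each trader sells its endowment and spends the proceeds on the goods that give it the most utility per unit of money. Prices are in equilibrium when these purchases can be chosen to match the supply. In the special case due to Fisher, the buyers hold fixed sums of money.

The existence of equilibria in general economies goes back to Arrow and Debreu [1]. For linear utilities, polynomial time algorithms were given by Jain [17], Ye [20] and Duan and Mehlhorn [9], and a strongly polynomial one by J. Garg and Végh [11]. These algorithms work with the whole utility matrix.

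The auction of R. Garg and Kapoor [12] is decentralized. In each round the traders bid one after another, in any order. The outcome satisfies the clearing condition of *each* good, and the budget and optimality conditions of *each* trader, up to a relative error $\epsilon$. The faster version of the auction uses $O(\frac1\epsilon nm\log p_{max})$ rounds.

Section 7 of [12] is devoted to the last factor. It is $O(\log(v_{max}/v_{min}))$ when all utilities are positive. When some utilities vanish, the bound is $n$ times the logarithm of the data, which is polynomial in $n$ even for small integers. It drops to $\log(m/\epsilon)$ if the market is only required to clear in aggregate. The same factor appears in the later auction of J. Garg, Husić and Végh [10]. We show that it cannot be removed from the round complexity of small-memory algorithms.

In our model the algorithm sees the traders in a given order in each round. It may read a trader's entire utility vector and compute without limit, but it carries only $S$ bits from one trader to the next. Fix $\epsilon\in(0,1)$ and $c\in(0,1]$, and consider strongly connected markets with $\ln p_{max}\le R$.

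- If $S\le N^{2-c}$ and $\ln^2N\le R\le N^{c/6}$, then $\Omega(R/\log N)$ rounds are necessary. This holds for polynomially bounded integer data. It also holds for positive utilities with $\ln(v_{max}/v_{min})\le R$.
- If $S=\tilde O(N)$, then $\tilde\Omega(N^{1/5})$ rounds are necessary for polynomially bounded integer data. This remains true if every equilibrium condition may be violated by a factor as large as $N$.
- Given $R$, a deterministic algorithm with $S=\tilde O(m)$ needs only $\tilde O(R)$ rounds. In the Fisher model, $\tilde O(\sqrt R)$ rounds suffice.

Here $\tilde O$ and $\tilde\Omega$ hide powers of $\log(NR)$. For polynomially bounded data, Fisher markets and aggregate clearing both take polylogarithmically many rounds, so each is exponentially easier than the problem solved in [12]. Without any restriction on memory or order, we prove that the problem is P-hard for fixed $\epsilon$ and bounded data. We prove no lower bound on sequential time, and we do not determine the dependence on $\epsilon$.

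In comparison, the earlier bounds we know concern particular algorithms or other markets. Chaudhury and Mehlhorn [5] use exponentially spread prices to slow down two combinatorial algorithms for exchange markets. Konrad et al. [18] give a tight example for an auction for bipartite matching. Dobzinski, Nisan and Oren [8] studied rounds of interaction for arbitrary protocols in allocation problems. For approximate matching, such lower bounds include $\Omega(\log n/\log\log n)$ rounds [4] and $\Omega(\log(1/\epsilon))$ streaming passes [19]. We know of no earlier polynomial lower bound in our model for linear exchange markets.

Our source of communication hardness is the hidden pointer chasing problem of Assadi, Chen and Khanna [2], in the stronger form of Assadi et al. [3]. They apply it to exact graph problems, such as minimum cut with exponential capacities and degeneracy. The simulation of a circuit by quantities on geometrically decreasing scales goes back at least to Goldschlager, Shaw and Staples [14].

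The new ingredient is a market that evaluates a circuit of depth $D$ with only $O(D)$ price scales, despite a constant-factor error at every good and trader. The obvious construction has one good per gate, expensive when the gate is true. Errors then compound, so true and false prices must start a factor $2^{\Omega(D)}$ apart. A trader who reads a gate must also be too poor to disturb a false price. Each layer therefore costs another factor $2^{\Omega(D)}$, and $\log p_{max}$ becomes quadratic in $D$. We use $O(D)$ copies of the circuit instead, and pay each reader out of its own gate in the previous copy. A reader then becomes poor whenever one of its inputs is false, and the gap widens from copy to copy. This relies on incomes that depend on prices, which the Fisher model lacks.

Section 2 defines the model. Section 3 constructs the market, and Section 4 derives the lower bounds. Section 5 gives the matching algorithm. Section 6 treats Fisher markets and aggregate clearing, and Section 7 concludes.

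## 2. Market Model

Units are chosen so that every good has supply one. Trader $i$ owns the amount $a_{ij}\ge0$ of good $j$, where $\sum_ia_{ij}=1$, and has utility $v_{ij}\ge0$ per unit of it. At prices $P=(p_j)$ its income is $b_i=\sum_ja_{ij}p_j$. All prices in this paper are positive.

Following [12], an allocation $X=(x_{ij})\ge0$ and prices $P$ form a *$(1+\epsilon)$-approximate equilibrium* if, for all $i,j,k$,

$$\frac1{1+\epsilon}\le\sum_ix_{ij}\le1,\tag{1}$$

$$(1-\epsilon)b_i\le\sum_jx_{ij}p_j\le(1+\epsilon)b_i,\tag{2}$$

$$x_{ij}>0\ \Rightarrow\ \frac{v_{ij}}{p_j}\ge\frac{v_{ik}}{(1+\epsilon)p_k}.\tag{3}$$

As in [10], $p_{max}$ denotes the supremum of $\max_jp_j/\min_jp_j$ over these equilibria.

The lower bounds hold for a weaker notion. For an integer $\rho\ge2$, a *$\rho$-equilibrium* satisfies (1)–(3) with $1+\epsilon$ replaced by $\rho$ and $1-\epsilon$ replaced by $1/\rho$. A $(1+\epsilon)$-approximate equilibrium is a $\rho$-equilibrium whenever $\rho\ge1/(1-\epsilon)$. In a $\rho$-equilibrium, (1) and (2) give

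$$p_j\le\rho\sum_ix_{ij}p_j\le\rho^2\sum_{i:\,x_{ij}>0}b_i.\tag{4}$$

The endowment-valuation graph of [12] has an arc from good $j$ to trader $i$ if $a_{ij}>0$, and from trader $i$ to good $j$ if $v_{ij}>0$. We call the market *strongly connected* if this graph is. In such a market every trader has positive income and values some good. By (3), no trader then buys a good of utility zero.

An *$r$-round algorithm with memory $S$* knows the endowments and has free access to random bits. It makes $r$ passes over the traders, in an order that is part of the input. On visiting trader $i$ it sees $(v_{i1},\dots,v_{im})$ and updates its $S$-bit state arbitrarily. At the end it outputs prices. It succeeds if some allocation makes them an equilibrium of the required kind.

This is the multi-pass streaming model. It contains tatonnement processes, which add up the traders' demands. It contains protocols in which the traders write simultaneously on a blackboard, as in [8], with a transcript of at most $S$ bits. It also contains the auction of [12] whenever the prices and the current allocation fit in $S$ bits. Some limit on $S$ is needed, since an algorithm that stores all the utilities finishes in one round.

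## 3. A Market that Evaluates a Circuit

Consider a layered monotone circuit of depth $D\ge1$. The gates of depth $0$ are the constants true and false. A gate of depth $t\ge1$ takes its inputs from depth $t-1$. It is either an OR of one or two inputs or an AND of any number of inputs. An AND with no inputs is true, and we treat the true constants as gates of this kind. Let $t(g)$ be the depth of gate $g$, and let $F\ge2$ bound the number of gates that any gate feeds. Put

$$J=2D,\qquad\Lambda=64\rho^8,\qquad K=2\rho^2F\Lambda .$$

The market has a good $(g,s)$ for each gate $g$ and each *level* $s=0,\dots,J$. It has a trader $[g,s]$ for each gate $g$ and each $s=1,\dots,J$, as follows. Unlisted utilities are zero.

| Gate $g$ | Endowment of $[g,s]$ | Utilities of $[g,s]$ |
|---|---|---|
| AND | $1/K$ of $(g,s-1)$ | $1$ for $(g,s)$, and $K$ for $(a,s-1)$ for each input $a$ |
| OR | $1/K$ of $(a,s-1)$ for each input $a$ | $1$ for $(g,s)$ |
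| false constant | $1/K^2$ of $(g,s-1)$ | $1$ for $(g,s)$ |

These traders own at most $(F+1)/K<1$ of any good. One more trader, the *collector*, owns the rest of every good and has utility $1$ for each good of level $0$.

The market is strongly connected. Every good has an arc to the collector, and the collector has arcs to all goods of level $0$. Trader $[g,s]$ is reached from level $s-1$ and has an arc to $(g,s)$.

Fix a $\rho$-equilibrium, scaled so that the largest price at level $0$ is $1$. Define the normalized prices $\pi_{g,s}=K^sp_{g,s}$. For $s\ge1$, with $a$ ranging over the inputs of $g$, let

$$\omega_{g,s}=\begin{cases}\min\{\pi_{g,s-1},\ \min_a\pi_{a,s-1}\}&\text{if $g$ is an AND,}\\ \sum_a\pi_{a,s-1}&\text{if $g$ is an OR,}\\ \pi_{g,s-1}/K&\text{if $g$ is a false constant.}\end{cases}$$

Let $\Gamma(g)$ be the set of AND gates that have $g$ as an input.

**Lemma 3.1.** *For every gate $g$ we have $1/\rho\le\pi_{g,0}\le1$, and for $s\ge1$,*

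$$\frac{\omega_{g,s}}\rho\ \le\ \pi_{g,s}\ \le\ \rho^2\Big(\omega_{g,s}+\frac1K\sum_{h\in\Gamma(g)}\pi_{h,s}\Big).\tag{5}$$

*Proof.* Good $(g,s)$ is valued by trader $[g,s]$, or by the collector if $s=0$. Its only other possible buyers are the traders $[h,s+1]$ with $h\in\Gamma(g)$. Such a trader has income $p_{h,s}/K$.

Take a good of level $0$ with price $1$. If the collector did not buy it, (4) would give $1\le\rho^2F/K<1$. So the collector buys it, and by (3) every good of level $0$ costs at least $1/\rho$.

Let $s\ge1$, and suppose first that $g$ is not an AND. Trader $[g,s]$ has income $K^{-s}\omega_{g,s}$. It spends at least a $1/\rho$ fraction of this on at most one unit of $(g,s)$, which gives the left inequality. The right inequality is (4).

Now let $g$ be an AND. Trader $[g,s]$ has income $K^{-s}\pi_{g,s-1}$. Its utility per unit of money is $K^s/\pi_{g,s}$ for $(g,s)$ and $K^s/\pi_{a,s-1}$ for $(a,s-1)$. If it buys some $(a,s-1)$, then (3) gives $\pi_{g,s}\ge\pi_{a,s-1}/\rho$. Otherwise it buys only $(g,s)$, and $\pi_{g,s}\ge\pi_{g,s-1}/\rho$. This proves the left inequality.

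If $\omega_{g,s}=\pi_{g,s-1}$, the right inequality is again (4). Suppose instead that $\omega_{g,s}=\pi_{a,s-1}$ for an input $a$. If $[g,s]$ buys $(g,s)$, then (3) gives $\pi_{g,s}\le\rho\,\omega_{g,s}$. If it does not, its income is absent from (4), and the right inequality holds even without the term $\omega_{g,s}$. □

The sum in (5) is the disturbance caused by the readers of a gate. The next proof controls it by using the fact that every AND gate that reads a false gate is itself false.

**Lemma 3.2.** *If $g$ is true, then $\pi_{g,J}\ge\rho^{-J-1}$. If $g$ is false, then $\pi_{g,J}\le(2\rho^2)^{-J}<\rho^{-J-1}$.*

*Proof.* Let $\tau_s$ be the minimum of $\pi_{g,s}$ over the true gates. A true AND has only true inputs, and a true OR has at least one. Hence $\omega_{g,s}\ge\tau_{s-1}$ for every true $g$. Lemma 3.1 gives $\tau_0\ge1/\rho$ and $\tau_s\ge\tau_{s-1}/\rho$, which proves the first claim.

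Let $\mu_s$ be the maximum of $\Lambda^{-t(g)}\pi_{g,s}$ over the false gates. Then $\mu_0\le1$. Let $g$ be false and of depth $t$. We have

$$\omega_{g,s}\le2\Lambda^{t-1}\mu_{s-1}.$$

For an AND this holds because some input is false. For an OR it holds because there are at most two inputs, all false. For a constant it holds because $K\ge\Lambda$.

Every $h\in\Gamma(g)$ is false and has depth $t+1$, so $\pi_{h,s}\le\Lambda^{t+1}\mu_s$. Dividing (5) by $\Lambda^t$ and maximizing over the false gates, we get

$$\mu_s\le\frac{2\rho^2}\Lambda\mu_{s-1}+\frac{\rho^2F\Lambda}K\mu_s=\frac{2\rho^2}\Lambda\mu_{s-1}+\frac{\mu_s}2 .$$

Thus $\mu_s\le(4\rho^2/\Lambda)^s$. Since $t(g)\le D=J/2$,

$$\pi_{g,J}\le\Lambda^{J/2}\Big(\frac{4\rho^2}\Lambda\Big)^J=(2\rho^2)^{-J}.\qquad\square$$

**Lemma 3.3.** *All prices lie between $K^{-3J}$ and $1$.*

*Proof.* We have $\omega_{g,s}\ge\min_h\pi_{h,s-1}/K$. The left inequality of (5) therefore gives

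$$p_{g,s}\ge\frac1{\rho K^2}\min_hp_{h,s-1}.\tag{6}$$

So every price is at least $\rho^{-1}(\rho K^2)^{-J}\ge K^{-3J}$.

Let $M_s=\max_g\pi_{g,s}$. The right inequality gives $M_s\le2\rho^2M_{s-1}+M_s/2$. Hence $M_s\le(4\rho^2)^s\le K^s$, and every price is at most $1$. □

Together these lemmas give the following result.

**Theorem 3.1.** *In every $\rho$-equilibrium of the market above, the ratio of any two prices is at most $K^{6D}$, and gate $g$ is true if and only if*

$$K^Jp_{g,J}\ge\rho^{-J-1}\max_hp_{h,0}.$$

Evaluating layered monotone circuits of fan-in and fan-out at most two is P-complete [15]. For these circuits we may take $F=2$, so that $K=256\rho^{10}$. Multiplying all endowments by $K^2$ makes the data integers. For fixed $\rho$, both the construction and the test in Theorem 3.1 take logarithmic space. Choosing $\rho=\lceil1/(1-\epsilon)\rceil$, we obtain:

**Theorem 3.2.** *For every fixed $\epsilon\in(0,1)$, computing the prices of a $(1+\epsilon)$-approximate equilibrium is P-hard. This holds for strongly connected markets whose utilities and endowments are integers bounded by a constant depending only on $\epsilon$.*

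In these markets $\log p_{max}=O(D)$. A parallel algorithm with polynomially many processors and time $(\log p_{max})^{1-c}\,\mathrm{polylog}\,N$ would therefore evaluate all such circuits in time $D^{1-c}\,\mathrm{polylog}\,N$.

## 4. A Lower Bound on the Number of Rounds

An instance of *multilayer hidden pointer chasing* has $k$ layers over the universe $[w]=\{1,\dots,w\}$. For each layer $\ell$ and each $u\in[w]$ there are sets $A^\ell_u,B^\ell_u\subseteq[w]$ with exactly one common element. Let $z_0=1$, and let $z_\ell$ be the common element of $A^\ell_{z_{\ell-1}}$ and $B^\ell_{z_{\ell-1}}$. The task is to find $z_k$.

There are four players, in two pairs. The players of the first pair hold the $A$-sets and the $B$-sets of the odd layers, respectively. The second pair holds those of the even layers in the same way. During a *phase*, the players of one pair talk freely to each other. The phase ends when a message is sent to the other pair. We use the following theorem, and only for $k\le\sqrt w$. Our phases are called rounds in [3].

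**Theorem A** (Assadi, Ghosh, Loff, Mittal and Mukhopadhyay [3, Result 2 and Theorem 2.1]). *A bounded-error randomized protocol that finds $z_k$ in fewer than $k$ phases communicates $\tilde\Omega(w^2)$ bits.*

We treat separately the two cases in which [12] bounds $p_{max}$.

### 4.1 Case 1: small data, with some utilities zero

Given an instance, build a circuit with gates $y_{\ell,u}$ at depth $2\ell$. The constant $y_{0,u}$ is false exactly when $u=1$. For $\ell=1,\dots,k$ and $v\in[w]$, let

$$\alpha_{\ell,v}=\bigwedge_{u:\,v\in A^\ell_u}y_{\ell-1,u},\qquad\beta_{\ell,v}=\bigwedge_{u:\,v\in B^\ell_u}y_{\ell-1,u},\qquad y_{\ell,v}=\alpha_{\ell,v}\vee\beta_{\ell,v}.$$

**Lemma 4.1.** *Gate $y_{\ell,v}$ is false if and only if $v=z_\ell$.*

*Proof.* This holds for $\ell=0$. Assume it for $\ell-1$. Then $\alpha_{\ell,v}$ is false exactly when $v\in A^\ell_{z_{\ell-1}}$, and $\beta_{\ell,v}$ is false exactly when $v\in B^\ell_{z_{\ell-1}}$. Both are false exactly when $v=z_\ell$. □

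Apply Section 3 to this circuit, with $D=2k$ and $F=2w$. There are $(3k+1)w$ gates, so the market has $(3k+1)(8k+1)w+1$ traders and goods.

The sets determine only the inputs of the AND gates. These inputs affect utilities but not endowments, so the endowments are the same for all instances. The utilities of $[\alpha_{\ell,v},s]$ are known to the holder of the sets $A^\ell_u$, and those of $[\beta_{\ell,v},s]$ to the holder of the sets $B^\ell_u$. All other traders have fixed utilities, and we assign them to the first player. Order the traders in four blocks, one per player, starting with the two blocks of the first pair.

**Lemma 4.2.** *Let $k=2r+2$ and $w\ge k^2$. Suppose that an $r$-round algorithm with memory $S$ finds the prices of a $\rho$-equilibrium with probability at least $2/3$ on each of these markets. Then $S=\tilde\Omega(w^2/r)$.*

*Proof.* Each player runs the algorithm on its own block and passes the state to the next player. One round takes two phases and at most $4S$ bits. After $r$ rounds the last player holds the output prices. If the algorithm succeeds, these prices determine $z_k$, by Theorem 3.1 and Lemma 4.1. The error probability can be made any positive constant by running a constant number of copies together and taking the majority answer. The protocol has fewer than $k$ phases and sends $O(rS+\log w)$ bits. Theorem A gives the claim. □

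Given $N$ and $r$, take the largest $w$ for which the market has at most $N$ traders and goods. If $N$ is at least a large constant times $r^4$, then $w\ge k^2$ and $w=\Theta(N/r^2)$. We have $K=256\rho^{10}w$, and for $\rho\le N$ the price ratio is at most $K^{12k}=N^{O(r)}$. This proves the main theorem.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For all integers $r\ge1$, $N\ge Cr^4$ and $2\le\rho\le N$, there is a family of strongly connected markets with at most $N$ traders and goods, and with common endowments and order of traders, such that:*

*(a) the utilities lie in $\{0,1,K\}$ and the endowments are multiples of $1/K^2$, for an integer $K\le256\rho^{10}N$;*

*(b) in every $\rho$-equilibrium, the ratio of any two prices is at most $N^{Cr}$;*

*(c) every $r$-round algorithm that finds the prices of a $\rho$-equilibrium with probability at least $2/3$ on each member of the family has memory $\tilde\Omega(N^2/r^5)$.*

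In particular, an algorithm with memory $\tilde O(N)$ needs $\tilde\Omega(N^{1/5})$ rounds on markets whose data have $O(\log N)$ bits each. For such algorithms, the factor $n$ that [12, Theorem 7.2] pays for zero utilities cannot be replaced by a polylogarithmic number of rounds.

### 4.2 Case 2: all utilities positive

In the market of Section 3, replace every zero utility by $\eta=K^{-3J-1}$. Then $v_{max}/v_{min}\le K^{3J+2}$.

**Lemma 4.3.** *Every $\rho$-equilibrium of the modified market is a $\rho$-equilibrium of the original market.*

*Proof.* Call a purchase *stray* if the buyer's utility for the good is $\eta$. It is enough to show that there are no stray purchases. Scale the prices so that the largest is $1$, and let $p_{min}$ be the smallest. Put $\lambda=p_{min}/(\rho\eta)$. Condition (3) has two consequences for a stray purchase:

(i) the good bought costs at most $\rho p_{min}$;

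(ii) every good for which the buyer has utility at least $1$ costs at least $\lambda$.

Every trader has utility at least $1$ for some good. If there is a stray purchase, (ii) therefore gives $\lambda\le1$. We derive a contradiction from this.

Since $\rho p_{min}\le\rho^2\eta<1$, no purchase of a good of price $1$ is stray, by (i). The buyers of such a good other than the collector thus have total income at most $(F+2)/K<1/\rho^2$. By (4) the collector buys it. It is therefore of level $0$, and by (3) all goods of level $0$ cost at least $1/\rho$.

If trader $[g,s]$ makes a stray purchase, then $p_{g,s}\ge\lambda$ by (ii). Otherwise (6) holds, since its proof uses only that trader's purchases. By induction, every price at level $s$ is at least $\lambda\rho^{-1}(\rho K^2)^{-s}$. Hence

$$p_{min}\ge\lambda K^{-3J}=\frac K\rho\,p_{min},$$

which is impossible. □

The modification does not change which player knows which trader, so Lemma 4.2 applies to the modified markets too. For a given $\epsilon$, take $\rho=\lceil1/(1-\epsilon)\rceil$. For a given $R$, take $r=\lfloor R/(C'\ln N)\rfloor$, with a constant $C'$ large enough that $K^{3J+2}\le e^R$. If $R\le N^{c/6}$, then $N^2/r^5\ge N^{2-5c/6}$. We obtain the bound in the form stated in the introduction.

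**Theorem 4.2.** *Fix $\epsilon\in(0,1)$ and $c\in(0,1]$. Let $N$ be large and $\ln^2N\le R\le N^{c/6}$. Consider an algorithm with memory $N^{2-c}$ that finds $(1+\epsilon)$-approximate equilibrium prices, with probability at least $2/3$, in strongly connected markets with at most $N$ traders and goods and $\ln p_{max}\le R$. It needs $\Omega(R/\log N)$ rounds. This holds even if the markets are restricted to have polynomially bounded integer data. It also holds if they are instead restricted to have positive utilities with $\ln(v_{max}/v_{min})\le R$.*

## 5. A Matching Price Adjustment Algorithm

Let the market be strongly connected, let $0<\epsilon<1$, and let a bound $R\ge\max\{1,\ln p_{max}\}$ be given. We smooth the demands and adjust prices multiplicatively, as is usual in tatonnement (see, e.g., [7]). Each step is averaged with the starting point, an idea due to Halpern [16]. Put

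$$\delta=\frac\epsilon6,\qquad\kappa=\Big\lceil\frac{\ln(2N/\delta)}{\ln(1+\epsilon)}\Big\rceil,\qquad L=\ln\frac{NR}\epsilon .$$

At prices $P$, trader $i$ offers for good $j$ the sum

$$f_{ij}=\frac{\min(b_i,p_j)\,(v_{ij}/p_j)^\kappa}{W_i},\qquad W_i=\sum_k\min(1,p_k/b_i)\,(v_{ik}/p_k)^\kappa .$$

Note that $\sum_jf_{ij}=b_i$. The weight $\min(b_i,p_j)$ makes a bad offer negligible for both the trader and the good, which keeps $\kappa$ independent of $R$. Let $d_j=\sum_if_{ij}$. In terms of the logarithmic prices $q_j=\ln p_j$, define

$$T(q)_j=q_j+\frac{\ln(d_j/p_j)}{\kappa+1}=\frac{\ln(p_j^\kappa d_j)}{\kappa+1}.$$

Procedure `adjust` in Figure 1 takes a starting point $q^0$ and a number $\Delta\ge1$. Each evaluation of $T$ is one round.

```
procedure adjust(q⁰, Δ)
    γ = δ / (8(κ+1)Δ);  q = q⁰
    repeat ⌈(1/γ) ln(1/γ)⌉ times
        announce the prices exp(q) and add up the offers for each good
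        q = γ q⁰ + (1−γ) T(q)
    return the prices exp(q)
end procedure
```

*Figure 1: The price adjustment procedure*

### 5.1 Analysis

All norms below are maximum norms.

**Lemma 5.1.** *Suppose that $|\ln(d_j/p_j)|\le\delta$ for all $j$. Let $x_{ij}=e^{-\delta}f_{ij}/p_j$ if $f_{ij}\ge\frac\delta N\min(b_i,p_j)$, and let $x_{ij}=0$ otherwise. Then $(X,P)$ is a $(1+\epsilon)$-approximate equilibrium in which trader $i$ spends between $b_i/2$ and $b_i$.*

*Proof.* Let $c_{ij}=f_{ij}/\min(b_i,p_j)=(v_{ij}/p_j)^\kappa/W_i$. Since $f_{ik}\le b_i$ and $f_{ik}\le d_k\le2p_k$, we have $c_{ik}\le2$ for all $k$. If $x_{ij}>0$, then

$$c_{ij}\ge\delta/N\ge(1+\epsilon)^{-\kappa}c_{ik}.$$

Taking $\kappa$th roots gives (3).

The discarded offers total at most $\delta b_i$ for trader $i$ and at most $\delta p_j$ for good $j$. Trader $i$ therefore spends between $(1-2\delta)b_i$ and $b_i$. The amount of good $j$ sold is at most $1$, and at least

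$$e^{-\delta}(e^{-\delta}-\delta)\ge1-3\delta\ge\frac1{1+\epsilon}.\qquad\square$$

**Lemma 5.2.** *The map $T$ commutes with adding a constant to all coordinates, satisfies $\|T(q)-T(q')\|\le\|q-q'\|$, and has a fixed point.*

*Proof.* We have $p_j^\kappa f_{ij}=\min(b_i,p_j)v_{ij}^\kappa/W_i$. The numerator is nondecreasing in $P$. Each term $v_{ik}^\kappa\min(p_k^{-\kappa},p_k^{1-\kappa}/b_i)$ of $W_i$ is nonincreasing in $P$, because $\kappa\ge1$. So the map

$$\Phi(P)_j=(p_j^\kappa d_j)^{1/(\kappa+1)}$$

is monotone. It is also homogeneous of degree one. Hence $T$ is monotone and commutes with adding constants. Applying $T$ to the inequality $q\le q'+\|q-q'\|$, and to its symmetric counterpart, gives the norm bound.

Gaubert and Gunawardena [13, Theorem 2] prove that a monotone homogeneous self-map $\Phi$ of the positive orthant has a positive eigenvector if the following graph is strongly connected. There is an arc from $j$ to $k$ when $\Phi(P)_j\to\infty$ as $p_k\to\infty$ with the other coordinates equal to $1$.

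Suppose that trader $i$ owns some of good $k$ and values good $j$. In this limit $b_i\to\infty$ and $W_i\to0$, so the arc from $j$ to $k$ is present. The graph is therefore strongly connected, because the market is. At an eigenvector, $d$ is a multiple of $P$. Since $\sum_jd_j=\sum_ib_i=\sum_jp_j$, the multiple is $1$. □

**Lemma 5.3.** *If $\|q^0-q^*\|\le\Delta$ for a fixed point $q^*$ of $T$, then the prices returned by* `adjust` *satisfy the hypothesis of Lemma 5.1. This remains true if each update is computed with error at most $\gamma^2$.*

*Proof.* Let $q^t$ be the exact iterates. By induction and Lemma 5.2, both $q^t$ and $T(q^t)$ lie within $\Delta$ of $q^*$. The update is a contraction with factor $1-\gamma$, so $\|q^{t+1}-q^t\|\le2\Delta(1-\gamma)^t$. For the final value of $t$ we have $(1-\gamma)^t\le\gamma$, and so

$$\|T(q^t)-q^t\|\le\|q^{t+1}-q^t\|+\gamma\|T(q^t)-q^0\|\le4\gamma\Delta .$$

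Errors of $\gamma^2$ per update move the final iterate by at most $\gamma$. They add at most $2\gamma$ to this bound. Finally, $6\gamma\Delta\le\delta/(\kappa+1)$. □

By Lemma 5.1, a fixed point gives approximate equilibrium prices. Its coordinates therefore differ by at most $R$, and after adding a constant we have $\|q^*\|\le R$. So we may call `adjust`$(0,R)$.

The procedure stores $q^0$, $q$ and the running sums $d_j$. Both $|q_j|$ and $|\ln d_j|$ are $O(\kappa(R+\Delta))$. Floating point numbers of $O(L)$ bits thus give the accuracy required in Lemma 5.3. We have proved:

**Theorem 5.1.** *Given $R\ge\max\{1,\ln p_{max}\}$, a deterministic algorithm with memory $O(mL)$ finds $(1+\epsilon)$-approximate equilibrium prices of a strongly connected market in $O(\epsilon^{-2}RL^2)$ rounds. Each trader can compute its bundle from the final prices and its own data.*

For fixed $\epsilon$, memory between $\tilde O(N)$ and $N^{2-c}$, and $R$ in the range of Theorem 4.2, the round complexity is therefore $\tilde\Theta(R)$.

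## 6. Models that Need Fewer Rounds

We now show that the lower bound depends both on price-dependent incomes and on the individual conditions (1) and (2).

### 6.1 The Fisher Model

We view a Fisher market as an exchange market with an extra good $0$, money. Buyer $i$ owns a share $e_i$ of the money and nothing else, and has no utility for money. One seller owns all other goods and values only money. Assume that this market is strongly connected.

Let $q^*$ be a fixed point of $T$, shifted so that $q^*_0=0$. The buyers' incomes then add up to $1$, so $-R\le q_j^*\le0$ for all $j$. We locate $q^*$ roughly before calling `adjust`. For goods $j\ge1$, define

$$o_{ij}(q)=\min\Big\{e_i,\ v_{ij}\min_{k:\,v_{ik}>0}\frac{\max(p_k,e_i)}{v_{ik}}\Big\},\qquad G(q)_j=\ln\max_io_{ij}(q),$$

where $i$ ranges over the buyers. We regard $G$ as a map on the coordinates $j\ge1$. It is built from maxima, minima and translations of these coordinates, so it is monotone and nonexpansive. It can be evaluated in one round. Put $\nu=\ln(4N)$.

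**Lemma 6.1.** $\|G(q^*)-q^*\|\le\nu$.

*Proof.* Use the allocation of Lemma 5.1 at $q^*$. Some buyer $i$ gets at least $1/(2n)$ of good $j$, so $e_i\ge p_j/(2n)$. By (3), $v_{ij}p_k/v_{ik}\ge p_j/2$ for every good $k$ that it values. Hence $o_{ij}\ge p_j/(2n)$.

Conversely, every buyer $i$ spends at least $e_i/(2m)$ on some good $k$, so $\max(p_k,e_i)\le2mp_k$. By (3), $v_{ij}p_k/v_{ik}\le2p_j$. Hence $o_{ij}\le4mp_j$. □

**Lemma 6.2.** *If $G(q)_j-G(q')_j\ge\sigma>0$, then there is a good $k$ with $q_k-q'_k\ge\sigma$ and $q_k\ge G(q)_j+\sigma$.*

*Proof.* Let buyer $i$ attain the maximum in $G(q)_j$. Then $\ln e_i\ge G(q)_j$ and $\ln o_{ij}(q)-\ln o_{ij}(q')\ge\sigma$. In particular $o_{ij}(q')<e_i$, so $o_{ij}(q')$ is attained at some good $k$. Using the same $k$ to bound $o_{ij}(q)$, we get

$$\max(q_k,\ln e_i)\ge\max(q'_k,\ln e_i)+\sigma .$$

The left side exceeds $\ln e_i$, so it equals $q_k$. Both claims follow. □

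**Lemma 6.3.** *For $t\ge1$, $\|G^t(0)-q^*\|\le R/t+(t+1)\nu$.*

*Proof.* Lemma 6.1 and nonexpansiveness give $\|G^t(q^*)-q^*\|\le t\nu$. By monotonicity,

$$G^t(0)\ge G^t(q^*)\ge-R-t\nu .$$

Suppose that $\sigma=G^t(0)_j-G^t(q^*)_j$ is positive. Apply Lemma 6.2 $t$ times, going backwards along the two orbits. This yields a coordinate of the zero vector that is at least $G^t(0)_j+t\sigma$. Hence $\sigma\le R/t+\nu$, and the claim follows. □

Take $t=\lceil\sqrt R\rceil$. Rounding each iterate to integers adds at most $t$ to the error. We then set the coordinate of money to $0$ and call `adjust` from this point, with $\Delta=O(\sqrt R\log N)$. This gives:

**Theorem 6.1.** *Given $R\ge\max\{1,\ln p_{max}\}$, a deterministic algorithm with memory $O(mL)$ finds $(1+\epsilon)$-approximate equilibrium prices of a strongly connected Fisher market in $O(\epsilon^{-2}\sqrt R\,L^3)$ rounds.*

For example, fix $\epsilon$, and take memory $\tilde O(N)$ and $R=N^{1/6}$. Fisher markets then take $\tilde O(N^{1/12})$ rounds, while Theorem 4.1 shows that exchange markets need $\tilde\Omega(N^{1/6})$.

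The gap is larger when it is measured against the size of the data. Consider a $\rho$-equilibrium of a Fisher market with $p_0=1$. By (4), $p_j\le\rho^2$. Buyer $i$ spends at least $e_i/(\rho m)$ on some good, so (3) gives

$$p_j\ge\frac{e_iv_{ij}}{\rho^2m\max_kv_{ik}}.$$

For fixed $\epsilon$ and polynomially bounded integer data, we thus have $\ln p_{max}=O(\log N)$, and polylogarithmically many rounds suffice. Exchange markets with such data need $\tilde\Omega(N^{1/5})$ rounds.

### 6.2 The Aggregate Clearing Model

In [12, Section 7.3.1] the auction is stopped at a solution that satisfies (3) and the upper bound in (2), and whose unsold goods are worth at most $\epsilon\sum_jp_j$. Such a solution can be found by a standard perturbation (see [6, 10]).

Let $\epsilon'=\epsilon/3$, and multiply all endowments by $1-\epsilon'$. For each good $j$, add a trader who owns $\epsilon'/m$ of every good and values only $j$. In a $(1+\epsilon')$-approximate equilibrium of the new market,

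$$p_j\ge\frac{(1-\epsilon')\epsilon'}m\sum_kp_k,$$

so $p_{max}=O(m/\epsilon)$. Apply Theorem 5.1 and then remove the new traders. The original traders satisfy (3) and the upper bound in (2). The unsold goods are worth at most $(\epsilon'+(1+\epsilon')\epsilon')\sum_jp_j\le\epsilon\sum_jp_j$. Hence:

**Corollary 6.1.** *In a strongly connected exchange market, aggregate clearing can be achieved in $O(\epsilon^{-2}\log^3(N/\epsilon))$ rounds with memory $O(m\log(N/\epsilon))$.*

## 7. Conclusions

For fixed $\epsilon$, and for the ranges of memory and prices in Theorem 4.2, the factor $\log p_{max}$ in the auction of Garg and Kapoor is the round complexity of the problem itself, up to polylogarithmic factors. It can be reduced to its square root when budgets are fixed, and it disappears when only aggregate clearing is required.

Three questions remain open. We do not know the right dependence on $\epsilon$. For polynomially bounded data and nearly linear memory, the number of rounds lies between $\tilde\Omega(N^{1/5})$ and $\tilde O(N)$. Finally, our reduction does not apply to an algorithm that may choose the order in which it visits the traders within a round.
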